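# A Fractional Viscosity Method Faster than 1/n for Sectorial Nonexpansive Mappings, with Optimal Exponents for W-Mappings and Products of Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a viscosity iteration with fractional memory for a nonexpansive mapping $T$ of a Hilbert space that has a fixed point. If $I-T$ satisfies a three-point sector condition with constant $M\ge1$, the iteration converges strongly, and its residual after $n$ evaluations of $T$ is $O((\log n/n)^{1+\gamma})$ with $\gamma=1/(500M)$. Without such a condition the order $1/n$ is optimal. We obtain $\gamma=(2/\pi)\arccos\sqrt b$ for $W$-mappings generated by proximal mappings with weights at most $b<1$, and $\gamma=2/m$ for products of $m\geq2$ proximal mappings. In infinite dimension, no deterministic method that only evaluates $T$ can improve these two exponents, or the order $1/M$ of the first one. We apply the result to common solutions of sectorial equilibrium, variational inequality and fixed point problems.

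## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $F(T)$ is the set of fixed points of a mapping $T$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, put
$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
We call $A$ $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$, where $\alpha>0$. The usual assumptions on $F$ are:

- (A1) $F$ vanishes on the diagonal;
- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) $F(\cdot,y)$ is upper semicontinuous along segments;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given nonexpansive self-mappings $T_1,T_2,\dots$ of $C$ and weights $\lambda_i\in(0,b]$ with $b<1$, set
$$U_{n,n+1}=I,\qquad U_{n,i}=\lambda_iT_iU_{n,i+1}+(1-\lambda_i)I,\qquad W_n=U_{n,1}.\tag{1.1}$$
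The pointwise limit $W$ of $W_n$, when it exists, is the $W$-mapping of Shimoji and Takahashi [2].

Following Moudafi [3] and S. Takahashi and W. Takahashi [4], Chen and Zhang [1] proposed a viscosity scheme for finding a point of
$$\Omega=\bigcap_{n\ge1}F(T_n)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F).$$
Their scheme applies the resolvent of $F$, a projected step for $A$, and $W_n$. We keep the step for $A$ fixed and do not use their convergence theorem, whose hypotheses allow that step to be zero. With fixed parameters, such schemes treat the data as a single nonexpansive mapping. The benchmark for their speed is the following.

**Theorem A** (see [5]). *Let $T:H\to H$ be nonexpansive, let $z\in F(T)$, and let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$. Then $\|x_n-Tx_n\|\le2\|x_0-z\|/(n+1)$.*

The same order holds for viscosity iterations [6]. In infinite dimension no deterministic method has a better order on the class of all nonexpansive mappings [7]. Estimates for $W$-mappings under an error bound are given in [8].

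The order $1/n^2$ is attainable when $T$ is a proximal gradient step [9, 10], and in particular for a product of two projections. That acceleration rests on an objective function. For three or more sets, the cycles of projections have no variational characterization [11]. In the linear case it is known that products of orthogonal projections have their numerical range in a sector with vertex $1$ [12, 13], and that such spectral information permits polynomial acceleration [14]. We know of no corresponding acceleration for nonlinear mappings without an objective function.

We use the following condition. Write $\Sigma(x,y,z)=F(x,y)+F(y,z)+F(z,x)$. For $M\ge1$, call $F$ *$M$-sectorial* if
$$(M+1)\Sigma(x,y,z)+(M-1)\Sigma(z,y,x)\le0,\qquad\forall x,y,z\in C.\tag{1.2}$$
A mapping $B$ is $M$-sectorial if the bifunction $\langle Bx,y-x\rangle$ is. For $M=1$ this is $3$-cyclic monotonicity, which every gradient of a convex function has. Monotone mappings that are angle-bounded in the sense of Brézis and Browder [15, 16] are also sectorial.

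In this paper we study the following scheme. Fix $\gamma,\sigma,\tau\in(0,1]$ and put
$$a_j=1-\sigma+\sigma\binom{j+\gamma}{j},\qquad j\ge0 .$$
For $u\in H$ and $n\ge2$, let $\eta=\min\{1/2,\ 3600(\log n)/n\}$ and $q=1-\eta$, and define
$$y_0=u,\qquad y_k=u-\tau\sum_{j=1}^ka_jq^j\,(y_{k-j}-Ty_{k-j}),\qquad V_nu=y_n.\tag{1.3}$$
Computing $V_nu$ takes $n$ evaluations of $T$. Given a contraction $f:H\to H$ and $x_1\in H$, the viscosity iteration is
$$x_{i+1}=V_{2^i}f(x_i),\qquad i\ge1.\tag{1.4}$$
The limiting case $\gamma=0$, $\tau=1$ of (1.3) is $y_k=\eta u+qTy_{k-1}$. For $\gamma>0$, the coefficients $a_j$ grow like $j^\gamma$.

We prove that (1.4) converges strongly, with residual $O((\log n/n)^{1+\gamma})$ after $n$ evaluations, provided that $F(T)\neq\emptyset$ and $T$ belongs to one of the following classes.

| | Nonexpansive mapping $T:H\to H$ | $\gamma$ | $\sigma$ | $\tau$ |
|---|---|---|---|---|
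| (a) | $I-T$ is $M$-sectorial | $1/(500M)$ | $1$ | $1/4$ |
| (b) | $W$-mapping generated by proximal mappings of $H$, with $\lambda_i\le b<1$ | $\frac2\pi\arccos\sqrt b$ | $1/2$ | $(1-b)/2$ |
| (c) | product of $m\ge2$ proximal mappings of $H$ | $2/m$ | $1/m$ | $1$ |

No error bound is assumed, and the factors in (c) need not have a common fixed point. Section 4 shows that, in infinite dimension, the exponents in (b) and (c) are optimal among deterministic methods that only evaluate $T$. For example, the optimal exponent is $3/2$ for $W$-mappings of projections with weights $1/2$, and $5/3$ for three cyclic projections. The case $m=2$ was already known, without the logarithm [10].

Several tools are borrowed. The binomial kernel comes from discrete fractional calculus [17]. The upper bounds use multipliers in the manner of Zames and Falb [18], with the exponential weights of [20] and the homotopy argument of Megretski and Rantzer [19]. The lower bounds combine Szegő's inequality at a corner [21] with Nemirovsky's resisting oracle [22]. All the forms of these tools that we need are proved below.

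## 2. Preliminaries

For a proper lower semicontinuous convex function $\phi$, the proximal mapping is $(I+\partial\phi)^{-1}$. Metric projections and $I$ are examples.

**Lemma 2.1** (see [23]). *Under (A1)–(A4), for each $r>0$ and $x\in H$ there is exactly one $T_rx=u\in C$ with $rF(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Moreover, $F(T_r)=\mathrm{EP}(F)$.*

**Lemma 2.2** (see [2]). *If $\bigcap_nF(T_n)\neq\emptyset$ in (1.1), then $W$ exists and $F(W)=\bigcap_nF(T_n)$.*

**Lemma 2.3** (see [24]). *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. For $\mu>0$, the mapping $Q_\mu=(I+\mu(I-T))^{-1}$ is firmly nonexpansive on $H$ and fixes $F(T)$. In particular, $\|u-Q_\mu u\|\le d(u,F(T))$. Moreover, $Q_\mu u\to P_{F(T)}u$ as $\mu\to\infty$.*

Fix $n$ in (1.1), and write $U_i=U_{n,i}$ and $\omega_i=\lambda_1\cdots\lambda_i$. For $1\le i\le n$ put
$$h_i=x-T_iU_{i+1}x,\qquad g_i=U_{i+1}x-T_iU_{i+1}x,$$
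and let $h_{n+1}=0$. Then
$$x-U_ix=\lambda_ih_i,\qquad g_i=h_i-\lambda_{i+1}h_{i+1},\qquad x-W_nx=\lambda_1h_1=\sum_{i=1}^n\omega_ig_i.\tag{2.1}$$

For triples $p=(p_1,p_2,p_3)$ and $x=(x_1,x_2,x_3)$ in $H^3$, define
$$\langle p,x\rangle_\triangle=\sum_{i<j}\langle p_i-p_j,x_i-x_j\rangle,\qquad \Gamma(p,x)=\langle p_1-p_2,x_2-x_3\rangle-\langle p_2-p_3,x_1-x_2\rangle,$$
and let $\|x\|_\triangle^2=\langle x,x\rangle_\triangle$. The form $\Gamma$ is bilinear, and
$$\Gamma(p,p)=0,\qquad|\Gamma(p,x)|\le\tfrac12\big(\|p\|_\triangle^2+\|x\|_\triangle^2\big).\tag{2.2}$$
Expansion gives
$$\langle p_1,x_1-x_2\rangle+\langle p_2,x_2-x_3\rangle+\langle p_3,x_3-x_1\rangle=\tfrac12\big(\langle p,x\rangle_\triangle-\Gamma(p,x)\big),\tag{2.3}$$
and reversing the order of the three indices changes the sign of $\Gamma$. Let mappings act on triples entrywise. Then $B$ is $M$-sectorial exactly when
$$|\Gamma(Bx,x)|\le M\langle Bx,x\rangle_\triangle\quad\text{for all triples }x.\tag{2.4}$$

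For a mapping $S$ and a triple $x$, put
$$\ell_S(x)=\|x\|_\triangle^2-\|Sx\|_\triangle^2=2\langle x-Sx,x\rangle_\triangle-\|x-Sx\|_\triangle^2.$$
For $K\ge1$, write $S\in\mathcal S(K)$ if, for all triples $x$ in the domain of $S$,
$$\|x-Sx\|_\triangle^2\le K\ell_S(x),\qquad|\Gamma(x-Sx,x)|\le K\ell_S(x).\tag{2.5}$$
Such an $S$ is nonexpansive, and $I-S$ is $2K$-sectorial.

**Lemma 2.4.**

(i) *Convex combinations of members of $\mathcal S(K)$ lie in $\mathcal S(K)$. A composition of two members lies in $\mathcal S(2K)$.*

(ii) *If $F$ satisfies (A1)–(A4) and is $M$-sectorial, then $T_r\in\mathcal S(M)$. Proximal mappings lie in $\mathcal S(1)$.*

(iii) *If $A$ is $\alpha$-inverse-strongly monotone and $M$-sectorial, and $0<\delta\le\alpha$, then $I-\delta A\in\mathcal S(M)$.*

(iv) *If every $I-T_i$ in (1.1) is $M$-sectorial and $W$ exists, then $W\in\mathcal S(4M/(1-b))$.*

*Proof.* (i) The left sides of (2.5) are convex in $S$, and $\ell_S$ is concave in $S$. This proves the first assertion.

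For $S=S_2S_1$, put $p=x-S_1x$ and $p'=S_1x-Sx$. Then $\ell_S(x)=\ell_{S_1}(x)+\ell_{S_2}(S_1x)$ and
$$\Gamma(p+p',x)=\Gamma(p,x)+\Gamma(p',S_1x)+\Gamma(p',p).$$
Now use (2.2) and $\|p+p'\|_\triangle^2\le2\|p\|_\triangle^2+2\|p'\|_\triangle^2$.

(ii) Let $u=T_rx$ and $p=x-u$. Then $\langle p_i,u_i-u_j\rangle\ge-rF(u_i,u_j)$. Since $M\pm1\ge0$, (1.2) and (2.3) give $|\Gamma(p,u)|\le M\langle p,u\rangle_\triangle$. The claim follows because $\Gamma(p,x)=\Gamma(p,u)$ and $\ell_{T_r}(x)=\|p\|_\triangle^2+2\langle p,u\rangle_\triangle$. For proximal mappings, use the cyclic monotonicity of $\partial\phi$ in the same way.

(iii) We have $\ell_{I-\delta A}(x)\ge\delta\langle Ax,x\rangle_\triangle\ge\|\delta Ax\|_\triangle^2$. Apply (2.4).

(iv) It suffices to treat $W_n$. Put $\ell_i=\ell_{T_i}(U_{i+1}x)\ge0$ and $Z=\sum_i\omega_i\|h_i\|_\triangle^2$. From
$$\ell_{U_i}(x)=\lambda_i\big(\ell_i+\ell_{U_{i+1}}(x)\big)+\lambda_i(1-\lambda_i)\|h_i\|_\triangle^2$$
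we get $\ell_{W_n}(x)\ge\sum_i\omega_i\ell_i+(1-b)Z$. By (2.1), $\|x-W_nx\|_\triangle^2\le Z$ and $\sum_i\omega_i\|g_i\|_\triangle^2\le4Z$. Also
$$\Gamma(g_i,x)=\Gamma(g_i,U_{i+1}x)+\lambda_{i+1}\Gamma(h_i,h_{i+1}).$$
By (2.4), the first term on the right has modulus at most $\frac M2(\ell_i+\|g_i\|_\triangle^2)$. Hence, by (2.2),
$$|\Gamma(x-W_nx,x)|\le\frac M2\sum_i\omega_i\ell_i+(2M+1)Z\le\frac{4M}{1-b}\,\ell_{W_n}(x).\qquad\square$$

We next consider sequences $p=(p_k)_{k\ge0}$ in $H$, extended by zero to $k<0$. Given $w>1$, let
$$\langle p,p'\rangle_N=\sum_{k=0}^Nw^{2k}\langle p_k,p_k'\rangle,\qquad 0\le N\le\infty,$$
with associated seminorms $\|\cdot\|_N$. Let $\ell^2_w$ be the space on which $\|\cdot\|_\infty$ is finite; note that $\|\cdot\|_\infty$ is a weighted $\ell^2$ norm.

Put $\hat p(\zeta)=\sum_kp_k\zeta^k$, with values in the complexification of $H$. Complex inner products are linear in the first variable. With $\int$ denoting the mean over the circle $|\zeta|=w$, Parseval's identity reads $\langle p,p'\rangle_\infty=\int\langle\hat p,\hat p'\rangle$.

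A real power series $L$ that is holomorphic near $|\zeta|\le w$ acts on sequences by convolution. Since $(Lp)_k$ depends only on $p_0,\dots,p_k$, we have $\|Lp\|_N\le\max_{|\zeta|=w}|L|\cdot\|p\|_N$. For the same reason,
$$\langle Lp,p'\rangle_N=\int\operatorname{Re}\big(L\langle\hat p,\hat p'\rangle\big),\tag{2.6}$$
where on the right both sequences are truncated after the index $N$.

Let $0<\eta\le1/2$ and $q=1-\eta$, and define
$$s=1-q\zeta,\qquad E=1-\sigma+\sigma s^{-\gamma},\qquad L=1/E.$$
Then $\sum_ja_jq^j\zeta^j=E/s$.

**Lemma 2.5.** *Let $\sigma\le1/2$, $w=q^{-1/2}$ and $\chi=\gamma\pi/2$.*

(i) *On $|\zeta|=w$ we have $\eta/2\le|s|\le2$ and $1/2\le|E|\le2/\eta$. The argument $\psi$ of $L$ satisfies $|\psi|<\chi$ and*
$$\sin(\chi-|\psi|)\ge(1-\sigma)|L|\sin\chi.\tag{2.7}$$

(ii) *Let $\phi$ be proper and convex, $p_k\in\partial\phi(z_k)$ for $k\ge0$, and $p_*\in\partial\phi(z_*)$. Then, for every finite $N$,*
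$$\big\langle L(z_k-z_*)_{k\geq0},\,(p_k-p_*)_{k\geq0}\big\rangle_N\ge0.$$

*Proof.* (i) Since $\operatorname{Re}s\ge1-\sqrt q\ge\eta/2$, we have $|\arg s^{-\gamma}|<\chi$. The bounds on $s$, $E$ and $\psi$ follow. Moreover, both $e^{i\chi}E$ and $e^{i\chi}\overline E$ have imaginary part at least $(1-\sigma)\sin\chi$. This is (2.7).

(ii) The series $\Pi(t)=1-(1-t)^\gamma$ has nonnegative coefficients with sum $1$, and $\Pi(0)=0$. The same is therefore true of
$$\frac{\sigma\Pi(t)}{1-(1-\sigma)\Pi(t)}=\sum_{j\ge1}l_jt^j.$$
A direct computation gives $L=1-\sum_{j\ge1}l_jq^j\zeta^j$.

After a translation and the subtraction of an affine function, we may assume that $z_*=p_*=0$ and $\phi\ge\phi(0)=0$. The subgradient inequality and convexity give
$$\langle p_k,(Lz)_k\rangle\ge\phi(z_k)-\sum_{j=1}^kl_jq^j\phi(z_{k-j}).$$
Multiply by $q^{-k}$ and sum over $k\le N$. Each $q^{-k}\phi(z_k)$ then has coefficient at least $1-\sum_jl_j=0$. $\square$

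**Lemma 2.6.** *Let $m\ge2$, let $g_1,\dots,g_m$ be vectors of a complex Hilbert space with sum $G$, and let $|\psi|<\pi/m$. Then*
$$\operatorname{Re}\Big(e^{i\psi}\sum_{j<l}\langle g_l,g_j\rangle\Big)\le\frac{(m-1)\sin(\pi/m)}{2m\sin(\pi/m-|\psi|)}\,\|G\|^2.$$

*Proof.* By continuity we may assume that $\psi\ne0$. Put $\omega=e^{2im\psi}$ and $p_j=G/(\omega-1)+\sum_{l>j}g_l$. Then $g=(S-I)p$, where
$$S(p_1,\dots,p_m)=(\omega p_m,p_1,\dots,p_{m-1}).$$
The operator $S$ is unitary and $S^m=\omega I$, so its spectrum lies in $\{e^{2i(\psi+l\pi/m)}:l\in\mathbb Z\}$. Since $\cos(\psi+2l\pi/m)\le\cos\psi$ for all $l$, we get $\operatorname{Re}(e^{i\psi}\langle p,g\rangle)\le0$. That is,
$$\operatorname{Re}\Big(e^{i\psi}\sum_{j<l}\langle g_l,g_j\rangle\Big)\le-\operatorname{Re}\frac{e^{i\psi}}{\omega-1}\,\|G\|^2=\frac{\sin(m-1)\psi}{2\sin m\psi}\,\|G\|^2.$$
The last coefficient is even in $\psi$. For $0<\psi<\pi/m$, the formula $\sin m\psi=2^{m-1}\prod_{k=0}^{m-1}\sin(\psi+k\pi/m)$ gives
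$$\frac{\sin(\pi/m-\psi)\sin(m-1)\psi}{\sin m\psi}=\frac12\prod_{k=1}^{m-2}\frac{\sin(\psi+k\pi/(m-1))}{\sin(\psi+k\pi/m)}.$$
Each factor on the right decreases in $\psi$, because $\cot$ decreases on $(0,\pi)$. So the left side is at most its limit at $0$, which is $\frac{m-1}m\sin(\pi/m)$. $\square$

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $T:H\to H$ be a nonexpansive mapping with $F(T)\ne\emptyset$ that belongs to one of the classes (a), (b), (c). Choose $\gamma,\sigma,\tau$ as in the table of Section 1.*

(i) *There is a constant $c$, depending only on $M$, $b$ or $m$, respectively, such that*
$$\|V_nu-TV_nu\|\le c\,d(u,F(T))\Big(\frac{\log n}n\Big)^{1+\gamma},\qquad\forall u\in H,\ n\ge2.\tag{3.1}$$

(ii) *For every contraction $f:H\to H$, the sequence (1.4) converges strongly to the point $x^*=P_{F(T)}f(x^*)$. Moreover,*
$$\|x_i-Tx_i\|=O\big((\log n_i/n_i)^{1+\gamma}\big),$$
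*where $n_i=2^i-2$ is the number of evaluations of $T$ used to compute $x_i$.*

*Proof.* Below, $c$ denotes constants that depend only on $M$, $b$ or $m$. Put
$$B=I-T,\qquad\beta=1+\gamma,\qquad R=d(u,F(T)),$$
and
$$\mu=\tau\sum_{j\ge1}a_jq^j\ge\tfrac12\tau\sigma\eta^{-\beta},\qquad y_*=Q_\mu u.$$
Then $y_*=u-\mu By_*$, and $\|By_*\|\le R/\mu$ by Lemma 2.3.

Continue (1.3) for all $k\geq0$ and let $d_k=y_k-y_*$. Then
$$d_k=\rho_k-\sum_{j=1}^ka_jq^jG_{k-j},\qquad G_k=\tau\big(B(y_*+d_k)-By_*\big),\tag{3.2}$$
where $\rho_k=\tau\sum_{j>k}a_jq^jBy_*$. Put $e=d-G$. Since $a_0=1$, (3.2) says that
$$e=\rho-(E/s)G.\tag{3.3}$$

We claim that there is a number $w$ with $e^{\eta/400}\le w\le q^{-1/2}$ such that, for every $\rho\in\ell^2_w$, the solution of (3.2) satisfies
$$\|d\|_\infty\le c\,\eta^{-3}\|\rho\|_\infty.\tag{3.4}$$
Steps 1–4 prove this claim.

*Step 1: a multiplier for class (a).* Choose the integer $p$ with $64/\eta\le2^p<128/\eta$, and let $w=2^{1/2^{p+1}}$. Then
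$$e^{\eta/400}\le w\le1+\eta/128\le q^{-1/2}.$$
Assume for the moment that $d\in\ell^2_w$. Then $G,e\in\ell^2_w$ as well.

Let $\Delta$ denote the difference of two terms of a sequence, negative indices being allowed. Since $T$ is nonexpansive and $\tau=1/4$, we have $\|\Delta G\|^2\le\frac12\langle\Delta G,\Delta d\rangle$. Hence
$$\langle\Delta G,\Delta e\rangle\ge\tfrac12\langle\Delta G,\Delta d\rangle\ge0.$$
In particular, $\langle G_k,e_k\rangle\ge0$. By (2.2) and (2.4), for any three indices the corresponding triples satisfy
$$\Gamma(G,e)=\Gamma(G,d)\le2M\langle G,e\rangle_\triangle.\tag{3.5}$$

For $0\le j\le p$, apply (3.5) to the indices $k,\ k-2^j,\ k-2^{j+1}$. Multiply by $w^{2k}$ and sum over $k$. With $\zeta_j=\zeta^{2^j}$, Parseval's identity gives $\int\operatorname{Re}(\Lambda_j\langle\hat e,\hat G\rangle)\ge0$, where
$$\Lambda_j=|1-\zeta_j|^2\Big(2M\big(1+|\zeta_j|^2+|1+\zeta_j|^2\big)-2i\operatorname{Im}\zeta_j\Big).$$
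The numbers $t_j=\prod_{l=0}^j(1+|\zeta_l|^2)^{-1}\le2^{-j-1}$ are constant on the circle $|\zeta|=w$. Therefore
$$\int\operatorname{Re}\big(\Lambda\langle\hat e,\hat G\rangle\big)\ge0,\qquad\text{where }\ \Lambda=\eta+\sum_{j=0}^pt_j\Lambda_j.\tag{3.6}$$

We now estimate $\Lambda$. The identity
$$|1-\zeta_j|^2\operatorname{Im}\zeta_j=(1+|\zeta_j|^2)\operatorname{Im}\zeta_j-\operatorname{Im}\zeta_{j+1}$$
makes the imaginary part telescope:
$$\operatorname{Im}\Lambda=-2\operatorname{Im}\zeta+2t_p\operatorname{Im}\zeta_{p+1}.$$
Since $|\zeta_{p+1}|=2$, we obtain
$$\Big|\operatorname{Im}\Lambda-\frac2q\operatorname{Im}s\Big|\le\frac\eta{32}.\tag{3.7}$$

For $j\le p$ we have $|\zeta_j|\le\sqrt2$. Hence
$$1+|\zeta_j|^2+|1+\zeta_j|^2\le9,\qquad|1-\zeta_j|^2\le2\min\{2^j|1-\zeta|,2\}^2.$$
Splitting the sum at $2^j|1-\zeta|=2$ and adding two geometric series gives $\sum_jt_j|1-\zeta_j|^2\le8|1-\zeta|$. Also $|s|\ge1-qw\ge0.99\eta$, and so $|1-\zeta|\le|s|+\eta w\le2.02|s|$. Thus
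$$\eta\le\operatorname{Re}\Lambda\le\eta+144M|1-\zeta|\le300M|s|.\tag{3.8}$$

Let $\theta=\arg s$ and $\varphi=\beta\theta$. We show that
$$\operatorname{Re}(\Lambda e^{-i\varphi})\ge\eta/2.\tag{3.9}$$
By conjugation symmetry we may assume that $0\le\theta<\pi/2$. By (3.7),
$$\operatorname{Re}(\Lambda e^{-i\varphi})\ge(\operatorname{Re}\Lambda)\cos\varphi+2|s|\sin\theta\sin\varphi-\eta/32.$$

If $\varphi\le\pi/2$, then $\sin\theta\ge(\sin\varphi)/\beta$ and $2|s|/\beta\ge\eta$. The right side is then at least
$$\eta(\cos\varphi+\sin^2\varphi)-\eta/32\ge\eta/2.$$

If $\varphi>\pi/2$, then both $\theta$ and $\varphi$ are within $\gamma\pi/2=\pi/(1000M)$ of $\pi/2$. By (3.8), the right side is at least
$$-0.3\pi|s|+1.99|s|-\eta/32\ge\eta/2.$$
This proves (3.9).

In class (a) we have $\sigma=1$, so (3.3) reads $\hat G=s^\beta(\hat\rho-\hat e)$. Substituting in (3.6) gives
$$\int\operatorname{Re}\big(\Lambda\overline{s^\beta}\big)\|\hat e\|^2\le\int|\Lambda||s|^\beta\|\hat e\|\|\hat\rho\|.$$
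By (3.9), the weight on the left is at least $(0.99\eta)^2\eta/2$. By (3.7) and (3.8), the weight on the right is at most $c$. Hence $\|e\|_\infty\le c\eta^{-3}\|\rho\|_\infty$. Since $d=e+s^\beta(\rho-e)$, (3.4) holds whenever $d\in\ell_w^2$.

*Step 2: removal of the assumption $d\in\ell^2_w$.* For $t\in[0,1]$, the mapping $I-tB$ is nonexpansive and $tB$ is $M$-sectorial. So Step 1 applies to (3.2) with $tB$ in place of $B$, with a constant $c_1=c\eta^{-3}$ that does not depend on $t$.

Call $t$ *good* if the solution of this system lies in $\ell^2_w$ for every $\rho\in\ell^2_w$. Clearly $0$ is good. If $t$ is good, then truncating $\rho$ shows that $\|d\|_N\le c_1\|\rho\|_N$ for every sequence $\rho$ and every finite $N$.

Let $t$ be good, and let $d$ solve the system with parameter $t'$ and data $\rho\in\ell^2_w$. Then $d$ also solves the system with parameter $t$ and data $\rho'$, where
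$$\|\rho'-\rho\|_N\le c_2|t'-t|\,\|d\|_N,\qquad c_2=2\tau\sum_{j\geq1}a_j(qw)^j<\infty.$$
Here we used that $B$ is $2$-Lipschitz. If $c_1c_2|t'-t|\le1/2$, it follows that $\|d\|_N\le2c_1\|\rho\|_\infty$ for all finite $N$, so $t'$ is good. After finitely many such steps we reach $t=1$. This proves (3.4) for class (a).

*Step 3: an inequality for classes (b) and (c).* Now let $w=q^{-1/2}$. We show that, for an arbitrary sequence $y_k=y_*+d_k$, with $G$ as in (3.2) and $e=d-G$,
$$2\langle Le,G\rangle_N+\|G\|_N^2\ge0\qquad\text{for every finite }N.\tag{3.10}$$
For a quantity $X$ that depends on a point, the same letter now denotes the sequence $(X(y_k)-X(y_*))_{k\ge0}$. All sequences are truncated after $N$.

*Class (b).* Only finitely many values of $T$ occur in (3.10), so it suffices to treat $T=W_n$. Write $T_i=(I+\partial\phi_i)^{-1}$. Then $g_i(y)\in\partial\phi_i(y-h_i(y))$, and Lemma 2.5(ii) gives $\langle L(d-h_i),g_i\rangle_N\ge0$. By (2.1) and (2.6),
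$$\langle Ld,G\rangle_N\ge\tau\sum_i\omega_i\langle Lh_i,h_i-\lambda_{i+1}h_{i+1}\rangle_N\ge\tau\int\big(\operatorname{Re}L-\sqrt b\,|L|\big)\sum_i\omega_i\|\hat h_i\|^2.$$
The second inequality uses $\omega_i\lambda_{i+1}\le\sqrt b\sqrt{\omega_i\omega_{i+1}}$ and the Cauchy–Schwarz inequality.

We have $\sqrt b=\cos\chi$, and
$$\cos\psi-\cos\chi=2\sin\frac{\chi+|\psi|}2\sin\frac{\chi-|\psi|}2\ge\tfrac12\sin\chi\,\sin(\chi-|\psi|).$$
So (2.7) yields
$$\operatorname{Re}L-\sqrt b\,|L|\ge\tfrac14(1-b)|L|^2=\tfrac\tau2|L|^2.$$
Moreover, $\sum_i\omega_i\|\hat h_i\|^2\ge\|\lambda_1\hat h_1\|^2=\|\hat G\|^2/\tau^2$. Consequently,
$$2\langle Le,G\rangle_N+\|G\|_N^2\ge\int\big(|L|^2-2\operatorname{Re}L+1\big)\|\hat G\|^2\ge0.$$

*Class (c).* Write $T=S_m\cdots S_1$ with $S_j=(I+\partial\phi_j)^{-1}$. Put $z_0(y)=y$, $z_j(y)=S_jz_{j-1}(y)$, and
$$g_j(y)=z_{j-1}(y)-z_j(y)\in\partial\phi_j(z_j(y)).$$
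Since $\tau=1$, the corresponding sequences satisfy $G=\sum_jg_j$ and $z_j=e+\sum_{l>j}g_l$. By Lemma 2.5(ii),
$$0\le\sum_j\langle Lz_j,g_j\rangle_N=\langle Le,G\rangle_N+\sum_{j<l}\langle Lg_l,g_j\rangle_N.$$
Here $\chi=\pi/m$ and $\sigma=1/m$. By (2.6), Lemma 2.6 and (2.7), the last sum is at most $\frac12\|G\|_N^2$. This proves (3.10).

*Step 4: proof of (3.4) for classes (b) and (c).* Put $v=Le$. By (3.3),
$$v_k+G_k=qv_{k-1}+(sL\rho)_k.$$
Inequality (3.10) says that $\|v\|_N\le\|v+G\|_N$. Therefore
$$\|v\|_N\le\sqrt q\,\|v\|_N+4\|\rho\|_\infty,$$
and so $\|v\|_N\le8\|\rho\|_\infty/\eta$ for all finite $N$. Since $d=Ev+sL\rho-sv$, Lemma 2.5(i) gives (3.4).

*Step 5: conclusion.* Return to the sequence $\rho$ defined after (3.2). We have $1\le a_j\le j+1$, and so $\tau\|By_*\|\le\tau R/\mu\le2R$. Hence $\|\rho_k\|\le2R(k+2)q^k/\eta^2$. As $w\le q^{-1/2}$, it follows that $\|\rho\|_\infty\le16R\eta^{-4}$. By (3.4),
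$$\|V_nu-Q_\mu u\|\le w^{-n}\|d\|_\infty\le cR\,\eta^{-7}e^{-n\eta/400}\le cR\,\eta^2.\tag{3.11}$$
The last inequality is clear if $\eta=1/2$. Otherwise it follows from $e^{-n\eta/400}=n^{-9}\le\eta^9$. Thus
$$\|BV_nu\|\le\|By_*\|+2\|V_nu-y_*\|\le cR\,\eta^\beta,$$
which proves (i).

Let $\kappa<1$ be a Lipschitz constant of $f$. The contraction $P_{F(T)}f$ has a unique fixed point $x^*$. Let $\eta_i\to0$ and $\mu_i\to\infty$ be the parameters for $n=2^i$. By (3.11) and Lemma 2.3,
$$\begin{aligned}\|x_{i+1}-x^*\|&\le c\eta_i^2\|f(x_i)-x^*\|+\kappa\|x_i-x^*\|+\|Q_{\mu_i}f(x^*)-x^*\|\\&\le\kappa(1+c\eta_i^2)\|x_i-x^*\|+o(1).\end{aligned}$$
Hence $x_i\to x^*$. In particular $\{f(x_i)\}$ is bounded, and (3.1) gives the residual estimate in (ii). $\square$

We now apply Theorem 3.1 to the common solution problem of Section 1.

**Theorem 3.2.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$, with $\Omega\ne\emptyset$. Suppose that $F$, $A$ and all the mappings $I-T_n$ are $M$-sectorial. Let $r>0$, $0<\delta\le\alpha$ and $\lambda_n\in(0,b]$ with $b<1$, and put*
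$$T=WP_C(I-\delta A)T_r,\qquad\gamma=\frac{1-b}{16000M},\qquad\sigma=1,\qquad\tau=\frac14.$$
*Then, for every contraction $f:C\to C$ and every $x_1\in H$, the sequence $x_{i+1}=V_{2^i}f(P_Cx_i)$ converges strongly to $x^*=P_\Omega f(x^*)$, and*
$$\|x_i-Tx_i\|=O\big((\log n_i/n_i)^{1+\gamma}\big),\qquad n_i=2^i-2.$$

*Proof.* By Lemma 2.4, each of the four factors of $T$ lies in $\mathcal S(4M/(1-b))$. Composing them in pairs gives $T\in\mathcal S(16M/(1-b))$. So $I-T$ is $32M/(1-b)$-sectorial.

The mappings $T_r$, $P_C(I-\delta A)$ and $W$ have fixed point sets $\mathrm{EP}(F)$, $\mathrm{VI}(A,C)$ and $\bigcap_nF(T_n)$, respectively. Hence $\Omega\subset F(T)$.

Conversely, let $x\in F(T)$ and $z\in\Omega$. Then $\ell_T(x,z,z)=0$, and this number is a sum of nonnegative contributions of the three mappings. The first inequality in (2.5) shows successively that each of them fixes $x$. Thus $F(T)=\Omega$, and Theorem 3.1 applies with the contraction $fP_C$. $\square$

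*Remark 3.3.* A $(1/\alpha)$-Lipschitz gradient of a convex function on $H$ is $1$-sectorial, and it is $\alpha$-inverse-strongly monotone [16]. By Lemma 2.4, class (a) therefore contains every mapping built from proximal mappings and gradient steps of size at most $\alpha$ by finitely many compositions and convex combinations. This includes the operators of string-averaging projection methods and of incremental gradient methods with such constant steps.

## 4. Optimality of the Exponents

A *deterministic $n$-step method* starts from $u\in H$, evaluates $T$ successively at $n$ points, and returns a point $\bar x$. Each of these $n+1$ points may be an arbitrary function of $u$ and of the values already obtained.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, and consider one of the following classes and exponents:*

(a) *nonexpansive mappings $T$ with $I-T$ $M$-sectorial, and $\beta=1+1/M$;*

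(b) *$W$-mappings with $\lambda_i=b\in(0,1)$, generated by projections onto closed affine subspaces with a common point, and any $\beta>1+\frac2\pi\arccos\sqrt b$;*

(c) *products of $m\ge2$ projections onto closed affine subspaces with a common point, and $\beta=1+2/m$.*

*Then there is $c>0$ with the following property. For every $n\ge1$, every $u\in H$ and every deterministic $n$-step method, some $T$ in the class satisfies*
$$d(u,F(T))\le1,\qquad\|\bar x-T\bar x\|\ge c\,n^{-\beta}.$$

We need two lemmas. Write $\Sigma_{\alpha,r}=\{te^{i\theta}:0\le t\le r,\ |\theta|\le\alpha\}$.

**Lemma 4.2** (cf. [21]). *Let $0\le\alpha<\pi/2$ and $\beta=2-2\alpha/\pi$. Every complex polynomial $P$ of degree at most $d$, where $d\ge1$, satisfies*
$$|P'(0)|\le6r^{-1}(2d)^\beta\max_{\Sigma_{\alpha,r}}|P|.$$

*Proof.* We may take $r=1$. The lens $\{\nu:|\arg(\nu/(1-\nu))|\le\alpha\}\cup\{0,1\}$ lies in $\Sigma_{\alpha,1}$. The function $\omega=(\nu/(\nu-1))^{1/\beta}$ maps the complement of the lens in the Riemann sphere conformally onto the right half-plane, with $\omega(\infty)=1$. By the maximum principle, outside the lens,
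$$|P(\nu)|\le\Big|\frac{1+\omega}{1-\omega}\Big|^d\max_{\Sigma_{\alpha,1}}|P|.$$
If $|\nu|=\frac12(2d)^{-\beta}$, then $|\omega|\le1/(2d)$, so the first factor on the right is at most $3$. Cauchy's estimate on this circle finishes the proof. $\square$

Call $\nu\in\mathbb C$ *admissible* for one of the three classes if the class, taken on some finite-dimensional complex Hilbert space regarded as real, contains a complex-linear $T_0$ such that $\nu$ is an eigenvalue of $I-T_0$. In (b) and (c) we require the generating subspaces to be linear.

**Lemma 4.3** (cf. [22]). *Let $\mathcal N$ be an infinite compact set of admissible numbers. Suppose that $|P'(0)|\le K\max_{\mathcal N}|P|$ for all polynomials of degree at most $2n+2$. Then for every deterministic $n$-step method there is $T$ in the class with $d(u,F(T))\le1$ and $\|\bar x-T\bar x\|\ge1/K$.*

*Proof.* Equip these polynomials with the norm $\max_{\mathcal N}|P|$. The dual unit ball is the convex hull of the functionals $P\mapsto\varepsilon P(\nu)$ with $|\varepsilon|=1$ and $\nu\in\mathcal N$. Hence there are finitely many $\nu_l\in\mathcal N$ and $t_l>0$ with $\sum_lt_l=1$ such that
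$$|P'(0)|^2\le K^2\sum_lt_l|P(\nu_l)|^2.\tag{4.1}$$

Take the direct sum of mappings realizing the $\nu_l$. Embed it in $H$, and extend it by the identity on the orthogonal complement. This gives a linear member $T_0$ of the class. Put $B=I-T_0$, and let $z$ be the sum of the corresponding eigenvectors, normalized to have norms $\sqrt{t_l}$. Then $\|z\|=1$, and $\|P(B)z\|^2=\sum_lt_l|P(\nu_l)|^2$ for every real polynomial $P$.

Let $Y_0=\{0\}$, and let $Y_j$ be the real span of $Bz,\dots,B^jz$. If $y\in Y_{2n+1}$, then $B(y-z)=P(B)z$ with $\deg P\le2n+2$ and $P'(0)=-1$. By (4.1),
$$\|B(y-z)\|\ge1/K,\qquad\forall y\in Y_{2n+1}.\tag{4.2}$$

The spaces $Y_0,\dots,Y_{2n+1}$ increase strictly. Otherwise a polynomial $\nu^kP_1(\nu)$ of degree at most $2n+1$, with $k\ge1$ and $P_1(0)\ne0$, would vanish at every $\nu_l$. Then $\nu P_1(\nu)$ would contradict (4.1).

By translation we may assume that $u=0$. For an orthogonal operator $U$, put
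$$T_Uy=y-UB(U^{-1}y-z).$$
This mapping is conjugate to $T_0$ by an affine isometry, so it belongs to the class. It fixes the unit vector $Uz$.

We choose $U$ inductively so that the $j$th point of the method lies in $UY_{2j-1}$, for $1\le j\le n+1$. Suppose that this holds for the first $j-1$ points. The values of $T_U$ at those points depend only on the restriction of $U$ to $Y_{2j-2}$, and they determine the $j$th point. Since $Y_{2j-1}\neq Y_{2j-2}$, we can change $U$ on $Y_{2j-2}^\perp$ so that this point lies in $UY_{2j-1}$.

In the end $\bar x\in UY_{2n+1}$, and (4.2) applies. $\square$

*Proof of Theorem 4.1.* (a) Let $\alpha=\arctan M$ and $\nu\in\Sigma_{\alpha,\cos\alpha}$. Multiplication by $1-\nu$ is nonexpansive on $\mathbb C$, and
$$|\Gamma(\nu x,x)|\le|\operatorname{Im}\nu|\,\|x\|_\triangle^2\le M\langle\nu x,x\rangle_\triangle.$$
So $\nu$ is admissible. Since $2-2\alpha/\pi=1+\frac2\pi\arctan(1/M)\le1+1/M$, Lemmas 4.2 and 4.3 give the result.

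(b) Choose $\alpha\in(0,\arcsin\sqrt b)$ with $2-2\alpha/\pi\le\beta$. Then choose $N\ge3$ and $\xi_0\in(0,1)$ with
$$(N-2)\,\xi_0\sqrt b\ge(N-1)\sin\alpha.$$
We show that there is $t_0>0$ such that
$$\nu=t\big(N-1-(N-2)\sqrt b\,\xi\big)\tag{4.3}$$
is admissible whenever $0<t\le t_0$ and $\xi\in\mathbb C$, $|\xi|\le\xi_0$. These numbers, together with $0$, cover $\Sigma_{\alpha,t_0}$. Lemmas 4.2 and 4.3 will then finish the proof of (b).

Put
$$\theta_i=t\big(1+(N-i)(1-\sqrt b\,\xi)\big)\quad(2\le i\le N),\qquad\theta_1=\theta_2=\nu,\qquad\theta_{N+1}=0.$$
We seek $v_1,\dots,v_{N+1}\in\mathbb C^2$ with $v_1=v_{N+1}=0$ and
$$\|v_i\|^2-\sqrt b\,\langle v_{i+1},v_i\rangle=(\theta_i-\theta_{i+1})\big(1-b^{-i}\,\overline{\theta_i}\big),\qquad1\le i\le N.\tag{4.4}$$
For $i=1$ both sides vanish. For $i=N$, (4.4) prescribes $\|v_N\|^2=t(1-b^{-N}t)$. For $2\le i<N$, take $\|v_i\|^2=t$. Then (4.4) prescribes
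$$\langle v_{i+1},v_i\rangle=t\xi+O(t^2),$$
uniformly for $|\xi|\le\xi_0$. For small $t$, this number has modulus less than the product of the prescribed norms. So the vectors can be chosen successively.

In $\mathbb C\oplus\mathbb C^2$ let $x=(1,0)$ and $h_i=(b^{-i}\theta_i,\,b^{-i/2}v_i)$. Equation (4.4) says that $h_i-bh_{i+1}$ is orthogonal to $x-h_i$. Let $T_i$ be the orthogonal projection onto $\mathbb C(x-h_i)$ for $i\le N$, and let $T_i=I$ for $i>N$. Then
$$T_i(x-bh_{i+1})=x-h_i,\qquad i\le N.$$
Downward induction in (1.1) gives $U_{N,i}x=x-bh_i$. Hence $x-Wx=bh_1=\nu x$, and the number (4.3) is admissible.

(c) Let $D$ be the diagonal operator on $\mathbb C^m$ whose entries are the $m$th roots of unity. Every point $\omega$ of their convex hull equals $\langle Dv,v\rangle$ for some unit vector $v$. The orthogonal projection $P_j$ onto $\mathbb CD^{-j}v$ maps $D^{-(j-1)}v$ to $\omega D^{-j}v$. Thus $P_m\cdots P_1v=\omega^mv$, and $1-\omega^m$ is admissible.

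The convex hull contains $1-\Sigma_{\alpha,r}$ for $\alpha=\pi/2-\pi/m$ and some $r>0$. Put $\mathcal N=\{1-(1-\xi)^m:\xi\in\Sigma_{\alpha,r}\}$. For a polynomial $P$ of degree at most $d$, apply Lemma 4.2 to $\xi\mapsto P(1-(1-\xi)^m)$. This gives
$$m|P'(0)|\le6r^{-1}(2md)^{1+2/m}\max_{\mathcal N}|P|.$$
Lemma 4.3 completes the proof. $\square$

*Remark 4.4.* In infinite dimension, Theorems 3.1 and 4.1 determine the optimal exponent exactly in classes (b) and (c). They do not decide whether the logarithm in (3.1) can be removed. In class (a) they place the optimal exponent between $1+1/(500M)$ and $1+1/M$. The numerical constants have not been optimized. Cost is measured throughout by evaluations of $T$, and Theorem 4.1 does not apply to methods that can evaluate its factors separately.
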